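# Sequential Sensing with a Sampled Model: A Sharp Trade-off between Power and Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much extra power sequential sensing needs when the signal distribution is arbitrary and is available only through samples. Suppose that a policy designed with full knowledge of the distribution recovers a signal in the unit ball to precision $\varepsilon$ with total power $T$, under unit noise. We show that with $N\ge T^{16}$ samples, the worst-case power needed for comparable precision and confidence is
$$\Theta\Big(T+\frac{T^{3/2}}{\ln N}+\frac{\varepsilon^2T^2}{\ln^2N}\Big),$$
with no dependence on the dimension. The upper bound is attained by repeatedly fitting a policy to posterior samples. The lower bound holds for every scheme, even one that may sample from arbitrary reweightings of the distribution. We also show that $\exp(\Theta(\sqrt T))$ samples are necessary and sufficient to train a policy offline, and that Info-Greedy Sensing with sample covariance matrices is worst-case optimal up to a factor $\ln^2N$.

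## I. Introduction

In sequential compressed sensing, each measurement is chosen using the outcomes of the earlier ones. A signal model tells the sensor where to look next, and a good model can save a great deal of power. Outside a few parametric families, however, the sensor cannot work with the model itself. It works with samples, and its design inherits the mismatch between those samples and the true distribution.

Model-based methods fall into three groups:

1. Some measure at random and use the model only for decoding [10].
2. Some choose each measurement greedily. Examples are Info-Greedy Sensing [2] and methods that estimate a covariance matrix from posterior samples [4], [5].
3. Some fit a multi-step policy to simulated signals [7], [9], possibly refitting it during the experiment [8].

Song, Xie and Pokutta [1] studied the cost of an estimated model for Info-Greedy Sensing. For Gaussian signals, they bounded the extra power caused by a mismatched covariance matrix and the number of samples needed to keep the mismatch small. They treated Gaussian mixtures in [3], and proposed guarantees for general signal models as a further goal. For a general model, both the best use of the samples and the optimal policy are unknown.

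In this paper we answer their questions on power and sample size for arbitrary distributions, taking the best fully informed adaptive policy as the benchmark. We prove:

1. an upper bound on the power used by a scheme that refits its policy to posterior samples;
2. a lower bound, matching up to constants, for all schemes that access the model by sampling;
3. the order of the logarithm of the sample size needed for offline training;
4. a dimension-free guarantee for Info-Greedy Sensing, which together with the lower bound shows that planning from polynomially many samples saves only logarithmic factors in the worst case.

The closest general guarantees we know assume a known model. They involve the number of hypotheses and the noise separability [11], or the complexity of a model class [12]. The sample sizes in [6] concern a stopping rule. We know of no earlier bound that relates sample size to power for general distributions.

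Several ideas come from elsewhere. Refitting a policy during the experiment is the idea of Step-DAD [8], where it is evaluated empirically. That $N$ samples support about $\ln N$ nats is familiar from channel resolvability [15], importance sampling [13] and information estimation [14]. We need a version that holds uniformly over all adaptive policies. Our information inequality uses the trace potential of [1] and is related to estimates in [20]. The lower bound uses hashing followed by a random function [17] and a change of measure as in [16]. Like [18], it defeats queries by restricting the support. The greedy analysis is an information-ratio argument in the style of [22].

We write $[n]=\{1,\dots,n\}$ and $\mathbb B$ for the Euclidean unit ball. The Euclidean and spectral norms are both $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. Mutual information $\mathbb I[\cdot\,;\cdot]$ and relative entropy $D(\cdot\|\cdot)$ are in nats.

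## II. Problem setup

A signal $x$ is drawn from a prior $\mu$ on $\mathbb B\subset\mathbb R^n$ and observed through
$$y_k=a_k^\intercal x+w_k,\qquad w_k\sim\mathcal N(0,1)\ \text{i.i.d.}$$
A *policy with power $T$* chooses each $a_k$ from the past outcomes and a random seed. It makes a bounded number of measurements, always obeys $\sum_k\|a_k\|^2\le T$, and returns $\hat x\in\mathbb B$. Its *transcript* $Y$ consists of the seed and all pairs $(a_k,y_k)$. For signals of norm at most $r$ and noise variance $\sigma^2$, power is measured in units of $\sigma^2/r^2$ and precision in units of $r$.

Let $\mathcal M(T,\varepsilon,\delta)$ be the set of priors, in all dimensions, for which some policy with power $T$ achieves
$$\Pr\{\|\hat x-x\|>\varepsilon\}\le\delta .$$
This policy may depend on $\mu$ in any way.

An *$N$-query scheme* knows $n,T,\varepsilon,\delta$ but not $\mu$. Up to $N$ times, at any point of the experiment, it may submit a bounded measurable weight $W\ge0$. It then receives an independent sample from the distribution proportional to $W\,d\mu$, or a null symbol if $\int W\,d\mu=0$. This is a weighted form of conditional sampling [19]. For example:

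- $W=1$ gives a training sample.
- The likelihood of the data gives a posterior sample.
- The likelihood of imagined data lets the scheme plan ahead.

Computation is unrestricted. For fixed $\mu$, a scheme is a policy whose seed includes the randomness of the sampler.

We study $P_\delta(T,\varepsilon,N)$, the infimum of all $P$ such that, in every dimension, some $N$-query scheme with power $P$ achieves
$$\Pr\{\|\hat x-x\|>2\varepsilon\}\le4\delta\qquad\text{for all }\mu\in\mathcal M(T,\varepsilon,\delta).$$

To describe our scheme, define the loss
$$\ell(x,z)=\phi(\|x-z\|^2),\qquad \phi(t)=\min\Big\{1,\frac{(t-\varepsilon^2)_+}{3\varepsilon^2}\Big\}.\tag{1}$$
It equals $0$ up to distance $\varepsilon$ and $1$ beyond distance $2\varepsilon$. Let $\mathcal R(\pi,\nu)$ be the expected loss of policy $\pi$ under prior $\nu$.

> **Algorithm 1: Sensing with refitting**
>
> **Require:** power $T$ per round, number of rounds $R$, samples per round $L$
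>
> 1. **for** $j=1,\dots,R$ **do**
> 2. &emsp; draw $L$ samples from the current posterior, and let $\hat\nu_j$ be their empirical distribution
> 3. &emsp; choose a policy $\pi_j$ with power $T$ that minimizes $\mathcal R(\cdot,\hat\nu_j)$ to within $1/T$
> 4. &emsp; run $\pi_j$ on the signal and record its estimate $\hat x_j$
> 5. **return** $\hat x_j$ for a uniformly random $j\in[R]$

The algorithm uses power $RT$ and makes $RL$ queries.

## III. Performance bounds

Our main result is the following.

**Theorem 1.** *Fix $0<\delta\le1/8$. There are constants $c,C>0$, depending only on $\delta$, such that whenever $T\ge C$, $T^{-1/2}\le\varepsilon\le1/8$ and $N\ge T^{16}$,*
$$c\ \le\ \frac{P_\delta(T,\varepsilon,N)}{T+T^{3/2}/\ln N+\varepsilon^2T^2/\ln^2N}\ \le\ C .$$

We state the two halves separately, since each says more than Theorem 1 needs. All proofs are in Appendix C.

### A. Refitting to posterior samples

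**Theorem 2.** *Let $T\ge4$, $\varepsilon\ge T^{-1/2}$, $L\ge T^8$ and $\mu\in\mathcal M(T,\varepsilon,\delta)$. The output of Algorithm 1 satisfies*
$$\Pr\{\|\hat x-x\|>2\varepsilon\}\le2\delta+\frac{8\sqrt T}{R\ln L}+\frac{4\varepsilon}{\ln L}\sqrt{\frac TR}+\frac{67}{T}.\tag{2}$$

Step 3 optimizes over all policies, so it can overfit. The proof shows that a policy can overfit only by acquiring on the order of $\ln L$ nats about the real signal. Each round therefore either performs nearly as well as the informed policy or gains that much information.

The supply of information is limited. For any prior with covariance $\Sigma$, any policy with power $P$ satisfies
$$\mathbb I[x;Y]\le\tfrac12\sqrt{P\operatorname{tr}\Sigma}.$$
We use this inequality twice: once for the information needed to locate $x$ within $\varepsilon$, and once for the information available at finer scales. These give the two middle terms of (2).

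**Remark 1.** If $\mu$ is discrete with entropy $H$, the total information is at most $H$. The same proof then shows that $O(1+H/\ln L)$ rounds suffice for fixed $\delta$.

**Remark 2.** The sampler may itself be slightly wrong. Suppose the true signal can be coupled to a draw from $\mu$ within distance $\eta$. By Lemma 1, a scheme with power $P$ then loses at most $\eta$ in precision and $\eta\sqrt P/2$ in confidence.

### B. Lower bound for all schemes

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $1/c\le T\le N\le e^{c\sqrt T}$ and $0<\varepsilon\le1/8$. In some dimension $n\le T^5$, for every $N$-query scheme with power at most*
$$c\Big(\frac{T^{3/2}}{\ln N}+\frac{\varepsilon^2T^2}{\ln^2N}\Big),\tag{3}$$
*there is a prior $\mu\in\mathcal M(T,\varepsilon,1/N)$ under which $\Pr\{\|\hat x-x\|>1/4\}\ge3/4$.*

Below the threshold the error is thus a constant fraction of the signal norm, however small $\varepsilon$ is.

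**Remark 3.** Revealing $\mu$ after the last measurement does not help. If an informed decoder reaches precision $1/8$ with probability $p$, then one more posterior sample is within $1/4$ of $x$ with probability at least $p^2$.

**Remark 4.** The informed policies in our lower bounds measure one coordinate at a time. Also, Theorem 2 remains true when all policies are restricted to a given set of measurement vectors. Hence Theorem 1 also holds for the one-sparse measurements of [3].

### C. Initialization with training samples only

Suppose now that all samples come from the prior, as in [1, Corollary 1].

**Corollary 1.** *Fix $0<\delta\le1/8$, let $T$ be sufficiently large, and let $\varepsilon\ge T^{-1/2}$.*

*(i) If $\ln L\ge4\sqrt T/\delta$, one round of Algorithm 1 reaches precision $2\varepsilon$ with probability at least $1-3\delta$ for every $\mu\in\mathcal M(T,\varepsilon,\delta)$. It uses no extra power.*

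*(ii) Let $\ln L\le\sqrt T/100$. For every $P$ there is a dimension in which every scheme with power $P$ and $L$ training samples has error above $1/4$, with probability at least $3/4$, for some $\mu\in\mathcal M(T,\varepsilon,\delta)$.*

For general models, then, updating the samples during the experiment changes the worst-case cost of mismatch from unbounded to at most quadratic.

### D. Info-Greedy Sensing with a sample covariance matrix

Step 3 of Algorithm 1 is not computationally efficient. The covariance form of Info-Greedy Sensing is efficient, given the sampler. Let $\Sigma_k$ be the true posterior covariance after $k$ measurements. Let $\widehat\Sigma_k$ be a symmetric estimate of it, computed from the data and independent randomness. Take $a_{k+1}$ to be a unit leading eigenvector of $\widehat\Sigma_k$, and return a posterior sample after $K$ measurements.

**Theorem 4.** *Let $\mu\in\mathcal M(T,\varepsilon,\delta)$, and suppose some policy with power $T$ has mean squared error at most $\rho^2$. (One may always take $\rho=1$.) If*
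$$\mathbb E\|\widehat\Sigma_k-\Sigma_k\|\le\frac{\delta^2}{T}\ \text{ for all }k<K,\qquad K\ge\frac{2T^{3/2}}{\delta^2}+\frac{4\rho^2T^2}{\delta^4},$$
*then Info-Greedy Sensing, using power $K$, achieves $\Pr\{\|\hat x-x\|>2\varepsilon\}\le4\delta$. The first condition can be met with $\lceil4T^2/\delta^4\rceil$ pairs of posterior samples per step, in any dimension.*

**Remark 5.** The priors of Theorem 3 allow $\rho^2=\varepsilon^2+4/N$, which is at most $5\varepsilon^2$ when $\varepsilon\ge T^{-1/2}$. So in the range of that theorem, no $N$-query scheme improves the bound $O(T^{3/2}+\rho^2T^2)$ by more than a factor $O(\ln^2N)$.

## IV. Example

The table gives the order of $P_\delta(T,\varepsilon,N)$ in several regimes, with the exponent $a$ fixed.

| Number of samples $N$ | $\varepsilon$ constant | $\varepsilon\le T^{-1/4}$ |
|---|---|---|
| $T^a$, $a\ge16$ | $T^2/\ln^2T$ | $T^{3/2}/\ln T$ |
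| $\exp(T^a)$, $0<a<1/2$ | $T^{2-2a}$ | $T^{3/2-a}$ |
| at least $\exp(\sqrt T)$ | $T$ | $T$ |

The model behind these rates has two parts. The first is a long codeword. The second lies in one of very many blocks, too many to search. About $\ln N$ secret coordinates of the codeword determine the block through a random table.

An informed sensor reads those coordinates and goes directly to the block. A sensor with $N$ samples cannot find them, because it is unlikely to see two codewords that agree on all of them. It must instead acquire a constant fraction of the information in the codeword.

If the codeword has constant norm, the informed sensor must recover it too, which limits it to about $\sqrt T$ nats. This gives the exponent $3/2$. If it has norm $\varepsilon$, it need not be recovered and may carry more information. This gives the exponent $2$. Appendix A has the details.

## V. Discussion

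The cost of an estimated model is controlled by the power of the informed policy, the precision and the sample size. No Gaussian, mixture or low-rank assumption is needed. Multi-step planning removes this cost only with exponentially many samples, while a greedy rule is within logarithmic factors of the best use of polynomially many.

These are worst-case statements, and planning can be far better than greedy sensing for a particular prior. The lower bound concerns access by sampling and does not cover algorithms that inspect a description of the model. We have not optimized the condition $N\ge T^{16}$ or the dependence on $\delta$. It remains open whether an efficient algorithm can gain the logarithmic factors of Algorithm 1, and what the trade-off is when the sampler's error is much larger than $P^{-1/2}$.

## Appendix A. The hard signal model

Assume the hypotheses of Theorem 3 and set
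$$d=\lceil200\ln N\rceil,\qquad p=e^{-d/10},\qquad Q=\lceil T^3\rceil,\qquad m=\Big\lfloor\frac{\alpha^2T}{12d}\Big\rfloor,\qquad M=\lceil e^{s/20}\rceil .$$
The amplitude $\alpha$ and the integer $s$ depend on which term of (3) is larger.

- **Case 1:** $\varepsilon^2\sqrt T\le\ln N$. Take $\alpha=1/2$ and $s=\lfloor\sqrt T/2\rfloor$.
- **Case 2:** $\varepsilon^2\sqrt T>\ln N$. Take $\alpha=\varepsilon$ and $s=m$.

In Case 2 we have $m\ge\sqrt T/2412-1$. Since $\ln N\le c\sqrt T$ and $m\le T\le N$, a small enough $c$ gives, in both cases,
$$240\ln m\le6d\le s\le m .$$
Put $P_0=10^{-4}ms/\alpha^2$, so that $P_0\le T^2$. It has order $T^{3/2}/\ln N$ in Case 1 and $\varepsilon^2T^2/\ln^2N$ in Case 2. Hence it exceeds (3) when $c$ is small.

Fix the codewords $g_1,\dots,g_M\in\{\pm1\}^m$ of Lemma 6. In Case 1, let $z_i\in\mathbb R^s$ be the first $s$ coordinates of $g_i$ divided by $\sqrt s$. In Case 2, let all $z_i$ equal one fixed unit vector of $\mathbb R^s$. The candidate signals are the distinct points
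$$x_{i,b}=\Big(\frac{\alpha g_i}{\sqrt m},\ \frac{e_b\otimes z_i}{\sqrt2}\Big)\in\mathbb B\subset\mathbb R^{m+Qs},\qquad i\in[M],\ b\in[Q].$$
Here $e_b\otimes z_i$ places $z_i$ in the $b$th of $Q$ blocks. The scheme may know all of this.

The hidden part of the model is drawn in three independent steps.

1. Draw coordinates $j_1,\dots,j_d$ independently and uniformly from $[m]$. The *pattern* of an index $i$ is $h(i)=(g_{i,j_1},\dots,g_{i,j_d})$.
2. Draw a table $F:\{\pm1\}^d\to\{0\}\cup[Q]$ with independent entries. Each entry is $0$ with probability $1-p$, and equals each $b\in[Q]$ with probability $p/Q$.
3. Draw $(i_0,b_0)$ uniformly from $[M]\times[Q]$, and overwrite $F(h(i_0))$ by $b_0$.

The signal is $x=x_{i_0,b_0}$. Let $\mu_{h,F}$ be uniform on the nonempty set $\{x_{i,b}:F(h(i))=b\}$. We have
$$\Pr\{i_0=i,\ F=f\mid h\}=\frac{\mathbf 1\{f(h(i))\ne0\}}{Mp}\,\Pr\{\text{step 2 produces }f\}.$$
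Therefore, given $(h,F)$, the signal has law $\mu_{h,F}$.

## Appendix B. Backgrounds

Write $\mathsf P_x$ for the law of the transcript when the signal is $x$. The first lemma combines the chain rule with Pinsker's inequality.

**Lemma 1** (see [16]). *For every policy and all $x,x'$,*
$$D(\mathsf P_x\|\mathsf P_{x'})=\frac12\,\mathbb E_x\sum_k\big(a_k^\intercal(x-x')\big)^2 .$$
*The total variation distance between the two laws is at most $\sqrt{D(\mathsf P_x\|\mathsf P_{x'})/2}$.*

**Lemma 2** ([21]). *Let $\mathcal F$ be a class of maps $f=(f_1,f_2)$ into $\mathbb R^2$, and let $\Psi:\mathbb R^2\to\mathbb R$ be $\lambda$-Lipschitz. For fixed points $x_i$ and independent uniform signs $\sigma_i,\sigma_{i1},\sigma_{i2}$,*
$$\mathbb E\sup_{f\in\mathcal F}\sum_i\sigma_i\Psi(f(x_i))\le\sqrt2\,\lambda\,\mathbb E\sup_{f\in\mathcal F}\sum_i\big(\sigma_{i1}f_1(x_i)+\sigma_{i2}f_2(x_i)\big).$$

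## Appendix C. Proofs

**Lemma 3.** *For a prior with covariance $\Sigma$, every policy with power $P$ satisfies $\mathbb I[x;Y]\le\frac12\sqrt{P\operatorname{tr}\Sigma}$.*

*Proof.* Condition on the seed and on the outcomes before step $k$. Put $\tau=a_k^\intercal\Sigma_{k-1}a_k$, and let $r_k$ be the expected decrease in the trace of the posterior covariance at this step. The posterior mean is at least as accurate as the best affine estimator, so
$$r_k\ge\frac{\|\Sigma_{k-1}a_k\|^2}{1+\tau}.$$
The outcome $y_k$ has variance $1+\tau$. The information it carries is therefore at most
$$\frac12\ln(1+\tau)\le\frac{\tau}{2\sqrt{1+\tau}}\le\frac12\|a_k\|\sqrt{r_k}.$$
Sum over $k$, take expectations, and apply Cauchy–Schwarz with $\sum_k\|a_k\|^2\le P$ and $\mathbb E\sum_kr_k\le\operatorname{tr}\Sigma$. ∎

For a prior $\nu$ and a policy, let $\mathsf P_\nu=\int\mathsf P_x\,\nu(dx)$. Put $\theta=\sum_ky_ka_k$ and $A=\sum_ka_ka_k^\intercal$. For every $x\in\mathbb B$,
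$$\Lambda_Y(x):=\frac{d\mathsf P_x}{d\mathsf P_\nu}(Y)=\exp\Big(\theta^\intercal x-\tfrac12x^\intercal Ax-\psi\Big),\tag{4}$$
where $\psi$ is chosen so that $\int\Lambda_Y\,d\nu=1$. The function $\Lambda_Y$ is also the density of the posterior with respect to $\nu$, and $\mathbb E\ln\Lambda_Y(x)=\mathbb I[x;Y]$.

**Lemma 4.** *Let $x\sim\nu$ and $\ln L\ge8$. If an event $G$ is conditionally independent of $Y$ given $x$, then*
$$\Pr\{\Lambda_Y(x)>L^{1/4},\ G\}\le\frac{8}{\ln L}\,\mathbb E[\mathbf 1_G\ln\Lambda_Y(x)].$$

*Proof.* The function $\kappa(t)=\ln t-1+1/t$ is nonnegative. For $t>L^{1/4}$ it exceeds $\frac14\ln L-1\ge\frac18\ln L$. By (4), $\mathbb E[1/\Lambda_Y(x)\mid x,\mathbf 1_G]=1$. Hence $\mathbb E[\mathbf 1_G\,\kappa(\Lambda_Y(x))]=\mathbb E[\mathbf 1_G\ln\Lambda_Y(x)]$, and Markov's inequality applies. ∎

The next lemma is used in both the upper and the lower bound.

**Lemma 5.** *Let $T\ge1$, let $\phi:\mathbb R\to[0,1]$ be $T$-Lipschitz, and use the loss $\ell(x,z)=\phi(\|x-z\|^2)$. Let $x_1,\dots,x_L$ be i.i.d. from $\nu$, with empirical distribution $\hat\nu$. There is a function $\Delta\ge0$ of the samples, with $\mathbb E\Delta\le65\,TL^{-1/4}$, such that all policies $\pi$ with power $T$ simultaneously satisfy*
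$$\begin{aligned}\mathcal R(\pi,\nu)\le{}&\int\frac1L\sum_{i=1}^L\min\{\Lambda_Y(x_i),L^{1/4}\}\,\ell(x_i,\hat x)\ \mathsf P_\nu(dY)\\&+\Pr_{x\sim\nu}\{\Lambda_Y(x)>L^{1/4}\}+\Delta+\frac1T .\end{aligned}\tag{5}$$
*The first term on the right is at most $\mathcal R(\pi,\hat\nu)$.*

*Proof.* Write $B=L^{1/4}$. Let $\Phi(x)=(1,\|x\|^2,x,xx^\intercal)$, with the Frobenius norm on the last entry, so that $\|\Phi(x)\|\le2$ on $\mathbb B$. The function
$$\Psi(u,v)=\min\{e^u,B\}\,\phi(v/T)$$
is $\sqrt2B$-Lipschitz. Consider the functions
$$f(x)=\Psi\big(\langle\xi,\Phi(x)\rangle,\langle\xi',\Phi(x)\rangle\big),\qquad\|\xi\|,\|\xi'\|\le4T.$$
Put $Z_f=\int f\,d\nu-\int f\,d\hat\nu$ and $\Delta=(\sup_fZ_f)_+$.

We have $\mathbb E\|\sum_i\sigma_i\Phi(x_i)\|\le2\sqrt L$. Symmetrization and Lemma 2 then give
$$\mathbb E\sup_fZ_f\le\frac2L\cdot2B\cdot\big(2\cdot4T\cdot2\sqrt L\big)=\frac{64BT}{\sqrt L}.$$
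For any fixed $f_0$ in the class, $\Delta\le\sup_fZ_f-Z_{f_0}+|Z_{f_0}|$. Since $\mathbb EZ_{f_0}=0$ and $\mathbb E|Z_{f_0}|\le B/\sqrt L$, the bound on $\mathbb E\Delta$ follows.

Now fix the samples and any policy with power $T$. We have $\theta=Ax+\sum_kw_ka_k$, where $\|Ax\|\le T$ and $\mathbb E\|\sum_kw_ka_k\|^2\le T$. Hence $\mathsf P_\nu\{\|\theta\|>2T\}\le1/T$.

Suppose $\|\theta\|\le2T$. Then $|\psi|\le5T/2$ and $\|A\|_F\le T$, so the vectors
$$\xi=(-\psi,0,\theta,-A/2),\qquad\xi'=T\,(\|\hat x\|^2,1,-2\hat x,0)$$
have norm at most $4T$. Thus $\min\{\Lambda_Y,B\}\,\ell(\cdot,\hat x)$ belongs to the class.

Finally, write
$$\mathcal R(\pi,\nu)=\iint\Lambda_Y(x)\,\ell(x,\hat x)\,\nu(dx)\,\mathsf P_\nu(dY).$$
The region $\|\theta\|>2T$ contributes at most $1/T$. The region $\Lambda_Y(x)>B$ contributes at most the probability in (5). On the remainder, replace $\Lambda_Y$ by $\min\{\Lambda_Y,B\}$, extend the inner integral to all $x$, and replace $\nu$ by $\hat\nu$ at a cost of at most $\Delta$. This proves (5). The last claim follows from $\Lambda_Y(x_i)\,\mathsf P_\nu(dY)=\mathsf P_{x_i}(dY)$. ∎

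**Lemma 6.** *Let $m$ be sufficiently large, $240\ln m\le s\le m$, and $M=\lceil e^{s/20}\rceil$. There exist $g_1,\dots,g_M\in\{\pm1\}^m$ with these properties.*

*(a) Any two agree in at most $3m/4$ coordinates, and in at most $3s/4$ of the first $s$ coordinates.*

*(b) Let $i$ be uniform on $[M]$. If a policy with power $10^{-4}ms$ measures $g_i/\sqrt m$ and returns a list of at most $\sqrt M$ indices, the list contains $i$ with probability at most $1/20$.*

*Proof.* Draw the codewords independently and uniformly. By Hoeffding's inequality, (a) fails with probability at most $M^2e^{-s/8}$, which tends to zero.

For (b), let $\nu$ be uniform on $\{\pm1\}^m/\sqrt m$ and put $T'=10^{-4}ms$. Let $x^{(j)}$ be $x$ with coordinate $j$ flipped. Independence of the coordinates, convexity of relative entropy and Lemma 1 give, for every policy with power $T'$,
$$\mathbb I[x;Y]\le\sum_j\mathbb I[x_j;Y\mid x_{-j}]\le\sum_j\frac12\,\mathbb E\,D(\mathsf P_x\|\mathsf P_{x^{(j)}})=\frac1m\,\mathbb E\sum_k\|a_k\|^2\le10^{-4}s .$$
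By Lemma 4, $\Pr_{x\sim\nu}\{\Lambda_Y(x)>M^{1/4}\}\le0.016$.

Apply Lemma 5 with power $T'$, with $\phi\equiv1$, and with the $M$ scaled codewords as the samples. Since $s\ge240\ln m$, we have $\mathbb E\Delta\le1/m$. So we can fix codewords that satisfy both (a) and $\Delta\le0.01$.

The left side of (5) equals $1$. In the first term on the right, the listed indices contribute at most $M^{1/2}M^{1/4}/M=M^{-1/4}$. The other indices contribute at most the probability that the list misses $i$. Therefore
$$\Pr\{i\text{ is listed}\}\le M^{-1/4}+0.016+0.01+1/T'\le1/20 .$$
Because (5) holds for all policies at once, it covers policies that know the codewords. ∎

**Proof of Theorem 2.** Step 3 of the algorithm can be made measurable. By Lemma 1, the functions $x\mapsto\mathbb E_x\ell(x,\hat x)$ of all policies with power $T$ are uniformly Lipschitz on $\mathbb B$. In each dimension, a finite list of policies therefore contains a $1/T$-minimizer for every prior. We choose the best policy on that list.

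Let $\pi^*$ witness $\mu\in\mathcal M(T,\varepsilon,\delta)$, so that $\mathcal R(\pi^*,\mu)\le\delta$. Every posterior sample has marginal law $\mu$. Hence
$$\mathbb E\,\mathcal R(\pi_j,\hat\nu_j)\le\mathbb E\,\mathcal R(\pi^*,\hat\nu_j)+1/T\le\delta+1/T .$$

Let $\nu_j$ be the posterior after round $j$, with $\nu_0=\mu$, and put $\Lambda_j=(d\nu_j/d\nu_{j-1})(x)$. Given the earlier rounds and the samples of round $j$, the signal has law $\nu_{j-1}$. The function $\phi$ in (1) is $T$-Lipschitz, and $L\ge T^8$. Applying Lemma 5 to $\nu_{j-1}$ and taking expectations gives
$$\mathbb E\,\ell(x,\hat x_j)\le\delta+\Pr\{\Lambda_j>L^{1/4}\}+67/T .\tag{6}$$

For the analysis only, run $\pi^*$ on the same signal with an independent seed and independent noise. Let $Y^*$ be its transcript, let $G$ be the event that its error is at most $\varepsilon$, and put $U=(Y^*,\mathbf 1_G)$. Given $x$, the variable $U$ is independent of the full transcript $Y$ of Algorithm 1.

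Apply Lemma 4 within each round, conditionally on the earlier rounds and that round's samples, and sum. Since $\prod_j\Lambda_j=(d\mathsf P_x/d\mathsf P_\mu)(Y)$,
$$\sum_{j=1}^R\Pr\{\Lambda_j>L^{1/4},\ G\}\le\frac8{\ln L}\,\mathbb E\Big[\mathbf 1_G\ln\frac{d\mathsf P_x}{d\mathsf P_\mu}(Y)\Big].\tag{7}$$
Given $U=u$, the logarithm has expectation
$$\mathbb I[x;Y\mid U=u]+D(\mathsf P_{Y\mid U=u}\|\mathsf P_\mu).$$

On $G$, the conditional law of $x$ lies in a ball of radius $\varepsilon$, so its covariance has trace at most $\varepsilon^2$. Algorithm 1, with the sampler for $\mu$ included in its seed, is a policy with power $RT$. By Lemma 3, the first term is at most $\frac12\varepsilon\sqrt{RT}$ on $G$.

The second term is nonnegative. By data processing and Lemma 3, its mean is
$$\mathbb I[U;Y]\le\mathbb I[U;x]\le\mathbb I[x;Y^*]+\ln2\le\tfrac12\sqrt T+\ln2\le\sqrt T .$$

So the expectation in (7) is at most $\sqrt T+\frac12\varepsilon\sqrt{RT}$. Averaging (6) over $j$ and using $\Pr(G^c)\le\delta$ gives (2). ∎

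**Proof of Theorem 3.** We use the model of Appendix A. Until the last step, probabilities include the randomness of $(h,F)$.

*Step 1: the informed policy.* Measure each of the coordinates $j_1,\dots,j_d$ with power $6m/\alpha^2$. This costs at most $T/2$, and the outcome is $\sqrt6\,h(i_0)$ plus standard Gaussian noise. Choose the most likely pattern among those where $F$ is nonzero.

A pattern at Hamming distance $t\ge1$ from $h(i_0)$ has $F\ne0$ with probability $p$. Independently, it is at least as likely as $h(i_0)$ with probability at most $e^{-3t}$. The error probability is therefore at most
$$p\,(1+e^{-3})^d\le e^{-d/20}\le N^{-10}.$$
The correct pattern reveals $b_0$.

In Case 2, return the second part of the signal, which is now known, and zero for the first part. The error is $\varepsilon$.

In Case 1, measure each of the $s$ coordinates of block $b_0$ with power $T/(2s)$. Each sign is received with amplitude at least $1$. By Lemma 6(a), maximum likelihood decoding finds $i_0$, and hence $x$, except with probability
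$$Me^{-s/8}\le2e^{-3s/40}.\tag{8}$$
This is at most $N^{-10}$ because $s\ge6d$.

By Markov's inequality, $\mu_{h,F}\in\mathcal M(T,\varepsilon,1/N)$ with probability at least $1-2N^{-9}$.

*Step 2: simulating the sampler.* A query $W$ can be answered as follows. Give each pair $(i,b)$ with $W(x_{i,b})>0$ an independent exponential clock of rate $W(x_{i,b})$. Examine the pairs in the order in which their clocks ring. Return $x_{i,b}$ for the first pair with $F(h(i))=b$, or the null symbol if there is none. This has exactly the required distribution.

Call the first evaluation of $F(h(i))$ for a given index $i$ a *lookup*. Its answer is remembered for the rest of the experiment.

*Step 3: three experiments.* Fix an $N$-query scheme with power $P_0$, and run it with the simulated sampler in three ways.

- **Experiment I** is the real one.
- **Experiment II** is the same, except that each lookup receives a fresh independent answer, distributed as an entry in step 2 of Appendix A.
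- **Experiment III** is Experiment II with the measurements applied to $(\alpha g_{i_0}/\sqrt m,\,0)$ in place of $x$.

Put $q=\lceil e^{d/8}\rceil$, and note that $q\le\sqrt M$. Let $E$ be the union of three events:

- $E_1$: more than $q$ lookups occur;
- $E_2$: $i_0$ is among the first $q$ indices looked up;
- $E_3$: $\|\hat x-x_{i_0,b_0}\|\le1/4$.

*Step 4: Experiment III.* Each lookup immediately ends the current query with conditional probability $p/Q$. The expected number of lookups is thus at most $NQ/p$, and
$$\Pr\nolimits_{\rm III}(E_1)\le\frac{NQ}{pq}\le2N^4e^{-d/40}\le\frac2N .$$
The scheme and the simulated sampler together form a policy that measures $g_{i_0}/\sqrt m$ with power at most $\alpha^2P_0=10^{-4}ms$. By Lemma 6(b), $\Pr_{\rm III}(E_2)\le1/20$.

The block $b_0$ is independent of the run and of $i_0$. The points $x_{i_0,b}$ are at mutual distance $1$, so $\Pr_{\rm III}(E_3)\le1/Q$.

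*Step 5: from III to II.* By Lemma 1 and the independence of $b_0$ just noted, the relative entropy of Experiment III with respect to Experiment II is
$$\frac14\,\mathbb E_{\rm III}\sum_k\big\langle a_k,(0,e_{b_0}\otimes z_{i_0})\big\rangle^2\le\frac{P_0}{4Q}\le\frac1{4T}.$$
Hence $\Pr_{\rm II}(E)\le\Pr_{\rm III}(E)+(8T)^{-1/2}$.

*Step 6: from II to I.* Couple the two experiments by using the same $i_0$, $b_0$, $h$, seed, clocks and noise. In Experiment I, generate each entry of $F$ other than $F(h(i_0))$ when it is first needed, using the fresh answer of Experiment II.

The runs coincide unless, in Experiment II, some looked-up index has the same pattern as $i_0$ or as an earlier looked-up index. In that experiment, $h$ is independent of $i_0$ and of the whole run. By Lemma 6(a), two distinct indices share a pattern with probability at most $(3/4)^d$. The probability that the runs differ while $E_1\cup E_2$ does not occur in Experiment II is therefore at most
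$$\binom{q+1}2(3/4)^d\le4N^{-7}.$$

*Step 7: conclusion.* For large $T$,
$$\Pr\nolimits_{\rm I}(E_3)\le\frac1{20}+\frac2N+\frac1Q+\frac1{\sqrt{8T}}+\frac4{N^7}\le\frac1{10}.$$
By Markov's inequality, with probability at least $3/5$ over $(h,F)$, the scheme reaches precision $1/4$ under $\mu_{h,F}$ with probability at most $1/4$. By Step 1, one of these priors lies in $\mathcal M(T,\varepsilon,1/N)$. ∎

**Proof of Theorem 1.** For the upper bound, run Algorithm 1 with
$$L=\lceil\sqrt N\rceil,\qquad R=\Big\lceil\frac{16\sqrt T}{\delta\ln L}+\frac{64\,\varepsilon^2T}{\delta^2\ln^2L}\Big\rceil .$$
For large $T$ we have $RL\le N$ and $67/T\le\delta$. Each middle term of (2) is at most $\delta/2$, so the failure probability is at most $4\delta$. The power $RT$ has the stated order.

For the lower bound, we first show that power of order $T$ is needed for every $N$. Take Lemma 6 with $m=s=\lfloor\sqrt T/2\rfloor$, and let $\mu$ be uniform on the vectors $z_i=g_i/\sqrt s$. The decoding argument for (8) shows that $\mu\in\mathcal M(T,\varepsilon,\delta)$ for large $T$.

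These vectors are at mutual distance at least $1$. A scheme that meets the required guarantee therefore identifies the index with probability at least $1/2$. If its power is $P$, Fano's inequality and Lemma 3 give
$$\tfrac12\sqrt P\ge\tfrac12\ln M-\ln2 .$$
So $P$ is at least a constant multiple of $T$.

Let $c$ be the constant of Theorem 3. If $\ln N>c\sqrt T$, the other two terms of Theorem 1 are $O(T)$, and we are done. Otherwise Theorem 3 supplies them, because $1/N\le\delta$, $2\varepsilon\le1/4$ and $4\delta<3/4$. ∎

**Proof of Corollary 1.** (i) The hypothesis implies $L\ge T^8$. By Lemmas 3 and 4,
$$\Pr\{\Lambda_1>L^{1/4}\}\le\frac{4\sqrt T}{\ln L}\le\delta .$$
Now use (6) with $T\ge67/\delta$.

(ii) Take the vectors $z_i$ from the preceding proof and a uniformly random map $f:[M]\to[Q]$, with $Q$ to be chosen. Let $\mu_f$ be uniform on the points $(z_i,e_{f(i)})/\sqrt2$. By (8), every $\mu_f$ lies in $\mathcal M(T,\varepsilon,\delta)$ for large $T$.

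Let $i_0$ be the index of the signal. It occurs in the training set with probability at most $L/M$. Conditionally on its not occurring, $f(i_0)$ is uniform and independent of $i_0$ and the training set. Deleting the second part of the signal, as in Step 5 above, shows that the probability of reaching precision $1/4$ is at most
$$\frac LM+\frac1Q+\sqrt{\frac{P}{8Q}} .$$
Since $\ln M\ge\sqrt T/40-1$, this is below $1/4$ for large $T$ and $Q$. Some $f$ does no better than this average. ∎

**Proof of Theorem 4.** Let $\bar x_k$ be the posterior mean after $k$ measurements, and put $v_k=a_{k+1}^\intercal\Sigma_ka_{k+1}$. The choice of $a_{k+1}$ gives
$$\|\Sigma_k\|\le v_k+2\|\widehat\Sigma_k-\Sigma_k\|.$$

Condition on the past. Since $|a_{k+1}^\intercal x|\le1$, Hoeffding's lemma gives
$$\ln\mathbb E\,e^{t(y_{k+1}-a_{k+1}^\intercal\bar x_k)}\le t^2\qquad\text{for all real }t.$$
By the variational formula for relative entropy, the divergence of $\mathcal N(a_{k+1}^\intercal x,1)$ from the conditional law of $y_{k+1}$ is at least $(a_{k+1}^\intercal(x-\bar x_k))^2/4$. Averaging over $x$ and summing over $k$ gives
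$$\sum_{k<K}\mathbb Ev_k\le4\,\mathbb I[x;Y].$$

Let $Y^*$ be the transcript of an independent run, on the same signal, of the policy with mean squared error at most $\rho^2$. Two applications of Lemma 3 give
$$\mathbb I[x;Y]\le\mathbb I[x;Y^*]+\mathbb I[x;Y\mid Y^*]\le\tfrac12\sqrt T+\tfrac12\rho\sqrt K .$$
Hence some $k<K$ satisfies
$$\mathbb E\|\Sigma_k\|\le\frac{2\sqrt T}K+\frac{2\rho}{\sqrt K}+\frac{2\delta^2}T\le\frac{4\delta^2}T .$$

For the analysis only, simulate a policy witnessing $\mu\in\mathcal M(T,\varepsilon,\delta)$ on the artificial signal $\bar x_k$, and call its output $\tilde x$. Given the first $k$ measurements, this simulation is independent of $x$. Lemma 1, applied to the simulated policy, gives
$$\mathbb E\,D(\mathsf P_{\bar x_k}\|\mathsf P_x)\le\frac T2\,\mathbb E\|\Sigma_k\|\le2\delta^2 .$$
The expected total variation distance between the simulation and a real run on $x$ is thus at most $\delta$. It follows that $\Pr\{\|\tilde x-x\|>\varepsilon\}\le2\delta$.

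The final posterior sample $\hat x$ has the same joint law with $\tilde x$ as $x$ does. The triangle inequality now gives $\Pr\{\|\hat x-x\|>2\varepsilon\}\le4\delta$.

For the last claim, take $L$ independent pairs $(x_i,x_i')$ of posterior samples and put
$$\widehat\Sigma_k=\frac1{2L}\sum_{i=1}^L(x_i-x_i')(x_i-x_i')^\intercal .$$
This is an average of independent matrices with mean $\Sigma_k$ and Frobenius norm at most $2$. Hence $\mathbb E\|\widehat\Sigma_k-\Sigma_k\|_F\le2/\sqrt L$, which is at most $\delta^2/T$ when $L\ge4T^2/\delta^4$. ∎
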